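# A short proof of Mhaskar's theorem on approximation by zonal function networks on the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathbb S^q$ be the unit sphere of $\mathbb R^{q+1}$, let $1\le p\le\infty$, and let $\phi$ be an activation function whose Legendre coefficients behave like $(\ell+1)^{-\beta}$, $\beta>q(1-1/p)$, subject to conditions on their differences up to order $q+1$. Using Marcinkiewicz–Zygmund quadrature measures, Mhaskar constructed linear, stable zonal function networks that approximate Sobolev functions of smoothness at most $\beta$ in $L^p$ at the same rate as spherical polynomials. We give a short proof of his theorem in its full range of parameters, and of the accompanying error bound for weighted quadrature. The activation function and the target function are both expanded in one sequence of nonnegative polynomial kernels. The low degree terms are treated exactly, and the others are estimated one by one with Hölder's inequality. No localization estimates, measures of spherical caps, dyadic decompositions or interpolation of operators are needed. Only textbook identities for spherical harmonics are quoted.

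*Keywords:* Zonal function networks; Cesàro means; Marcinkiewicz–Zygmund inequalities; Quadrature on the sphere

## 1. Introduction

This paper gives a new proof of the main theorem of Mhaskar [12], on approximation by zonal function (ZF) networks, and of its consequence for weighted quadrature. We review the approximation problem in Section 1.1 and the quadrature problem in Section 1.2. Section 1.3 describes the proof and the origin of its ingredients. Throughout, $q\ge1$ is an integer, $\mathbb S^q$ is the unit sphere of $\mathbb R^{q+1}$, and $\mu^*$ is its surface measure, normalized to have total mass $1$.

### 1.1. Zonal function networks

A ZF network with activation function $\phi$ is a finite sum $x\mapsto\sum_k a_k\phi(x\cdot\xi_k)$, with $a_k\in\mathbb R$ and $\xi_k\in\mathbb S^q$. Mhaskar, Narcowich and Ward [15] built such networks by approximating the target with a polynomial, writing this polynomial as a convolution with $\phi$, and discretizing the convolution by the quadrature formulas of [16]. For Legendre coefficients that behave regularly like $(\ell+1)^{-\beta}$, the optimal rate in $L^p$, for smoothness up to and including $\beta>q(1-1/p)$, was obtained in [12, Theorem 3.1].

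The proof in [12] has several layers. A Marcinkiewicz–Zygmund (M–Z) inequality is converted into a bound on the measures of caps, by means of the Markov–Stieltjes inequalities and estimates for Christoffel functions. Pointwise decay estimates for polynomial kernels are then integrated against such measures. The results are summed over dyadic blocks and interpolated by the Riesz–Thorin theorem. A multiplier theorem and inequalities of Bernstein, Nikolskii and Jackson type are taken from other papers.

Later treatments of related $L^p$ results also rest on localization. Mhaskar, Narcowich, Prestin and Ward [14] use localized frames, and the theory on manifolds in [13] uses Gaussian heat kernel bounds and regular measures. For recent $L^2$ results with powers of the ReLU function as activation, see [10].

### 1.2. Quadrature formulas

Hesse and Sloan [7] showed that a sufficiently regular quadrature formula on $\mathbb S^2$, exact up to degree $N$, has error $O(N^{-\beta})$ for functions with $\beta>1$ derivatives in $L^2$. In [12, Theorem 3.2], this is extended to weighted integrals on $\mathbb S^q$ and to $\beta>q/p$ derivatives in $L^p$. Brandolini et al. [3] treat positive formulas on manifolds.

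In both problems one has to control a formula of degree $N$ on polynomials of degree $m$ much larger than $N$. It is known that an M–Z inequality survives with the loss of a factor $(m/N)^q$; see Dai [4, Theorem 2.1] and, for manifolds, [6] and [9, Lemma 2.6]. The shortest arguments known to us for error bounds of this kind, such as those in [9], combine this fact with a dyadic decomposition. The fact itself is obtained there through the measures of small balls, so that the geometric work is contained in the quoted result.

### 1.3. Objectives and method

Our aim is to prove Theorems 3.1 and 3.2 of [12] without any of this machinery. Let $F_m$ be the Cesàro kernel of order $q$ and degree $m$. It is nonnegative and has integral $1$. The hypothesis on $\phi$ in [12] controls $q+1$ differences of its coefficients, which is just what is needed to write

$$
\phi=\sum_{m=0}^\infty\alpha_mF_m,\qquad |\alpha_m|\le c(m+1)^{-\beta-1}.
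$$

Suppose that the convolution of $\phi$ with a polynomial of degree $N$ is discretized by an M–Z quadrature formula of order $2N$. The terms with $m\le N$ produce no error. For $m>N$, a direct argument with the reproducing kernel shows that the discretized convolution with $F_m$ has norm $O((m/N)^{q/p'})$, where $1/p+1/p'=1$. The main estimate is then

$$
\sum_{m>N}m^{-\beta-1}(m/N)^{q/p'}\le cN^{-\beta},\qquad \beta>q/p'.
$$

The same expansion, applied to other sequences, gives all the facts about polynomial approximation that we need.

Several ingredients are due to others. The network operator, and the reduction to polynomial targets, come from [12,15]. The positivity of $F_m$ is a theorem of Kogbetliantz [8], and we include the generating function proof that goes back to Askey and Pollard [1]. Summation by parts against Cesàro means is a standard tool for multipliers [2,19]. Hesse and Sloan [7] also rewrite a kernel so that exactness removes a polynomial part.

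The inequality in Lemma 4.3 is a form of the known result mentioned in Section 1.2. Our proof of it adapts a device from the univariate theory of quadrature sums (cf. Lubinsky, Máté and Nevai [11]): a polynomial is multiplied by a power of a kernel before its value at a point is estimated. Ehler and Gröchenig [5] likewise test an M–Z inequality on the reproducing kernel, in order to bound the measures of caps. Our contribution is to combine these devices so that no decay of any kernel has to be known. The characterization of M–Z measures by caps [12, Theorem 3.3] is neither used nor reproved.

Section 2 fixes the notation, Section 3 states the theorems, and Section 4 contains the proofs.

## 2. Notations and background

All measures are finite, possibly signed, and defined at least on the Borel subsets of $\mathbb S^q$. We write $|\nu|$ for the total variation of $\nu$, $\|g\|_{\nu;p}$ for the norm in $L^p(|\nu|)$, and $g\nu$ for the measure $g\,d\nu$. The measure $\mu^*$ is omitted from the notation for norms and spaces. The space $X^p$ is $L^p$ for $p<\infty$ and $C(\mathbb S^q)$ for $p=\infty$. We put $t_+=\max(t,0)$.

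Let $w_q(t)=(1-t^2)^{q/2-1}$. We norm the space $L^1(w_q)$ on $[-1,1]$ by $\|\psi\|_1=\int|\psi(x\cdot y)|\,d\mu^*(y)$, which does not depend on $x$. For $\psi\in L^1(w_q)$, let

$$
(\psi*\nu)(x)=\int\psi(x\cdot y)\,d\nu(y),\qquad \psi*g=\psi*(g\mu^*).
$$

By Fubini's theorem, $\psi*\nu$ is defined almost everywhere, and

$$
\|\psi*\nu\|_1\le\|\psi\|_1\,|\nu|(\mathbb S^q). \tag{2.1}
$$

Constants $c,c_1,c_2$ may change from one occurrence to the next. They may depend on $q$, on the exponents $p,r,s,\beta,\gamma$, and on $\phi$, $h$ and $M$ below. They depend on the measures only through $M$, and never on degrees or target functions.

### 2.1. Spherical polynomials and smoothness classes

The facts in this subsection can be found in [17] and [18, Chapter IV]. For real $L\ge0$, let $\Pi_L$ consist of the restrictions to $\mathbb S^q$ of polynomials of degree at most $L$. It is the orthogonal sum of the spaces $\mathbf H_\ell$ of spherical harmonics of degree $\ell\le L$. For integers $m\ge0$, the dimension $d_m$ of $\Pi_m$ satisfies

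$$
c_1(m+1)^q\le d_m\le c_2(m+1)^q.
$$

By the addition formula, the reproducing kernel of $\mathbf H_\ell$ is $Z_\ell(x\cdot y)$, where $Z_\ell$ is a polynomial of degree $\ell$ and $Z_0=1$. The expansion of the Poisson kernel reads

$$
\sum_{\ell=0}^\infty Z_\ell(t)z^\ell=\frac{1-z^2}{(1-2tz+z^2)^{(q+1)/2}},\qquad |t|\le1,\quad 0\le z<1. \tag{2.2}
$$

The reproducing kernel of $\Pi_m$ is $R_m(x\cdot y)$, where $R_m=Z_0+\dots+Z_m$. It satisfies

$$
|R_m(x\cdot y)|\le R_m(1)=d_m=\int R_m(x\cdot \xi)^2\,d\mu^*(\xi). \tag{2.3}
$$

Since $P=R_m*P$ for $P\in\Pi_m$, it follows that

$$
\|P\|_\infty\le d_m\|P\|_1,\qquad P\in\Pi_m. \tag{2.4}
$$

The Funk–Hecke formula states that for $\psi\in L^1(w_q)$ there are numbers $\hat\psi(\ell)$, the *Legendre coefficients*, such that $\psi*Y=\hat\psi(\ell)Y$ for all $Y\in\mathbf H_\ell$. Since polynomials are dense in the continuous functions, $\psi$ is determined by its Legendre coefficients, and $f\in L^1$ is determined by its projections $Z_\ell*f$.

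For $s\ge0$, let $\partial_sf$ be the distribution whose projection on $\mathbf H_\ell$ is $(\ell+1)^sZ_\ell*f$. The Sobolev class $H_{s,r}$ consists of all $f\in X^r$ with $\partial_sf\in X^r$. If no $\hat\phi(\ell)$ vanishes, we define for polynomials $P$

$$
\mathcal D_\phi P=\sum_\ell\hat\phi(\ell)^{-1}Z_\ell*P,\qquad\text{so that}\qquad \phi*\mathcal D_\phi P=P.
$$

For a real sequence $u$, let $\Delta u(\ell)=u(\ell+1)-u(\ell)$. For an integer $K\ge1$, we write $u\in\mathcal B_K$ if

$$
\sup_{\ell\ge0}\,(\ell+1)^j|\Delta^ju(\ell)|<\infty,\qquad 0\le j\le K,
$$

and $u\in\mathcal B_K^*$ if, in addition,

$$
\sum_{\ell=0}^\infty(\ell+1)^{j-1}|\Delta^ju(\ell)|<\infty,\qquad 1\le j\le K.
$$

### 2.2. Measures and summability operators

Let $N\ge1$ be an integer and $M\ge1$. We call $\nu$ an *M–Z quadrature measure of order $2N$ with constant $M$* if

$$
\int P\,d\nu=\int P\,d\mu^*,\qquad P\in\Pi_{2N}, \tag{2.5}
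$$

and

$$
\int P^2\,d|\nu|\le M\int P^2\,d\mu^*,\qquad P\in\Pi_N. \tag{2.6}
$$

This asks for less than the definition in [12], where an inequality like (2.6) is required for every exponent and on all of $\Pi_{2N}$. For a positive measure, (2.5) implies (2.6) with $M=1$.

The class $\mathcal A_K^*$ consists of the functions $h:[0,\infty)\to[0,\infty)$ that equal $1$ on $[0,1/2]$, vanish on $(1,\infty)$, and are $(K-1)$-fold integrals of a function of bounded variation. For a fixed such $h$ and real $L\ge1$, let

$$
\sigma_L(\nu;g)=\sum_{\ell=0}^\infty h(\ell/L)\,Z_\ell*(g\nu),\qquad \sigma_L^*(g)=\sigma_L(\mu^*;g).
$$

These are polynomials in $\Pi_L$, and $\sigma^*_L(P)=P$ for $P\in\Pi_{L/2}$. If $\nu$ satisfies (2.5), then

$$
\sigma_N(\nu;P)=\sigma_N^*(P)=P,\qquad P\in\Pi_{N/2}. \tag{2.7}
$$

## 3. Main results

The network is built from two measures: $\mu$ samples the target function, and $\nu$ supplies the centers. Let

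$$
G_Nf(x)=\int\phi(x\cdot\xi)\,\bigl(\mathcal D_\phi\sigma_N(\mu;f)\bigr)(\xi)\,d\nu(\xi).
$$

If $\nu$ has finite support, this is a ZF network with one neuron at each point of the support.

**Theorem 3.1.** *Let $K>q$ be an integer, $h\in\mathcal A_K^*$, $1\le p\le\infty$ and $\beta>q/p'$. Suppose that $\phi\in L^1(w_q)$ has nonzero Legendre coefficients, with*

$$
\{(\ell+1)^\beta\hat\phi(\ell)\}\in\mathcal B_K,\qquad \{(\ell+1)^{-\beta}\hat\phi(\ell)^{-1}\}\in\mathcal B_K^*.
$$

*Let $N\ge2$ be an integer, and let $\mu,\nu$ be M–Z quadrature measures of order $2N$ with constant $M$. Then*

$$
\|G_Nf\|_p\le c\|f\|_{\mu;p},\qquad f\in L^p(|\mu|). \tag{3.1}
$$

*Suppose also that every $g\in X^p$ is $\mu$-measurable and satisfies*

$$
\|g\|_{\mu;p}\le M\|g\|_p. \tag{3.2}
$$

*If $1\le r\le\infty$, $(q/r-q/p)_+<\gamma\le\beta$ and $f\in X^p\cap H_{\gamma,r}$, then*

$$
\|f-G_Nf\|_p\le cN^{-\gamma+(q/r-q/p)_+}\|\partial_\gamma f\|_r. \tag{3.3}
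$$

Theorem 3.1 of [12] follows on taking $N=2^n$, $\mu=\mu_n$ and $\nu=\nu_n$. The surface measure is not normalized there, but dividing all three measures by the area of $\mathbb S^q$ leaves $G_N$ unchanged. Condition (3.2) is the hypothesis written $\{\mu_n\}\preceq_p\mu_q^*$ in [12]. It holds automatically if $p=\infty$ or $\mu=\mu^*$. The proof does not need the corresponding hypothesis for the exponent $r$, nor the monotonicity of $h$, and it uses order $2N$ in place of $6N$.

The second theorem contains [12, Theorem 3.2] in the same way.

**Theorem 3.2.** *Let $K>q$ and $N\ge2$ be integers, $h\in\mathcal A_K^*$, and let $\nu$ be an M–Z quadrature measure of order $2N$ with constant $M$. Let $1\le p,r\le\infty$, $w\in X^r$, and $W=\sigma_N^*(w)$. Then*

$$
\int PW\,d\nu=\int Pw\,d\mu^*\quad(P\in\Pi_{N/2}),\qquad \|W\|_{\nu;r}\le c\|w\|_r. \tag{3.4}
$$

*If $\beta>q/p$, every $f\in H_{\beta,p}$ has a continuous representative, and for this representative*

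$$
\left|\int fw\,d\mu^*-\int fW\,d\nu\right|\le cN^{-\beta+(q/r-q/p')_+}\|w\|_r\|\partial_\beta f\|_p. \tag{3.5}
$$

## 4. Proofs

All the operators in the proofs will be expanded in the Cesàro kernels

$$
F_m=\frac1{A_m}\sum_{\ell=0}^mA_{m-\ell}Z_\ell,\qquad A_m=\binom{m+q}{q},\qquad m=0,1,\dots.
$$

The first two lemmas are classical. We prove them to keep the argument complete.

**Lemma 4.1.** *We have $F_m*1=1$, and $0\le F_m\le d_m$ on $[-1,1]$.*

**Proof.** The first assertion holds because $\hat F_m(0)=1$. Let $U(z)=(1-z)^{-2}(1-2z\cos\theta+z^2)^{-1}$. Multiplying (2.2) by $\sum_m A_mz^m=(1-z)^{-q-1}$ gives

$$
\sum_{m=0}^\infty A_mF_m(\cos\theta)z^m=(1-z^2)U(z)\cdot U(z)^{(q-1)/2}.
$$

Both factors have nonnegative Taylor coefficients. The first generates the Fejér kernels:

$$
(1-z^2)U(z)=(1-z)^{-2}\sum_{k\in\mathbb Z}e^{ik\theta}z^{|k|}=\sum_{m=0}^\infty\Bigl|\sum_{k=0}^me^{ik\theta}\Bigr|^2z^m.
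$$

For the second, the logarithmic series gives

$$
U(z)^{(q-1)/2}=\exp\Bigl((q-1)\sum_{k=1}^\infty\frac{1+\cos k\theta}{k}z^k\Bigr).
$$

Thus $F_m\ge0$. Hence $\|F_m\|_1=1$, and (2.4) gives $F_m\le d_m$. $\square$

For a sequence $a$, put $a^\#(m)=A_m(-\Delta)^{q+1}a(m)$.

**Lemma 4.2.** (a) *If $a(\ell)\to0$ and $\sum_m|a^\#(m)|<\infty$, then $\sum_ma^\#(m)F_m$ converges in $L^1(w_q)$ to the function with Legendre coefficients $a(\ell)$.*

(b) *If $a(\ell)=(\ell+1)^su(\ell)$ with $s\in\mathbb R$, then*

$$
|a^\#(m)|\le c\sum_{j=0}^{q+1}(m+1)^{s+j-1}|\Delta^ju(m)|. \tag{4.1}
$$

*For $s=0$, only the term $j=q+1$ is needed.*

**Proof.** (a) The series converges because $\|F_m\|_1=1$. All differences of $a$ tend to $0$, so $(-\Delta)^ja(\ell)=\sum_{m\ge\ell}(-\Delta)^{j+1}a(m)$. Using this for $j=0,\dots,q$, we obtain

$$
a(\ell)=\sum_{\ell\le m_1\le\dots\le m_q\le m}(-\Delta)^{q+1}a(m)=\sum_{m\ge\ell}\frac{A_{m-\ell}}{A_m}a^\#(m)=\sum_{m=0}^\infty a^\#(m)\hat F_m(\ell).
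$$

Here each $m$ occurs $A_{m-\ell}\le A_m$ times in the multiple sum, which therefore converges absolutely.

(b) Let $v(\ell)=(\ell+1)^s$. Leibniz's rule gives

$$
\Delta^{q+1}a(m)=\sum_{j=0}^{q+1}\binom{q+1}{j}\Delta^ju(m)\,\Delta^{q+1-j}v(m+j).
$$

Now use $A_m\le(m+1)^q$ and the mean value estimate $|\Delta^{q+1-j}v(m+j)|\le c(m+1)^{s-q-1+j}$. If $s=0$, the differences of $v$ of positive order vanish. $\square$

In particular, let $\gamma>0$ and $a(\ell)=(\ell+1)^{-\gamma}$, and write $\kappa_\gamma=a^\#$. For every $f\in H_{\gamma,1}$,

$$
f=\sum_{m=0}^\infty\kappa_\gamma(m)\,F_m*\partial_\gamma f,\qquad |\kappa_\gamma(m)|\le c(m+1)^{-\gamma-1}. \tag{4.2}
$$

Indeed, the series converges in $L^1$ by (2.1), and the two sides have the same projection on each $\mathbf H_\ell$.

The next lemma takes the place of the localization estimates and of the analysis of caps.

**Lemma 4.3.** *If $\nu$ satisfies (2.6), then for every integer $m\ge0$ and every $P\in\Pi_m$,*

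$$
\|P\|_{\nu;1}\le M\frac{d_{m+2N}}{d_N}\|P\|_1\le c(1+m/N)^q\|P\|_1.
$$

**Proof.** Fix $x$. The polynomial $y\mapsto P(y)R_N(x\cdot y)^2$ lies in $\Pi_{m+2N}$ and takes the value $d_N^2P(x)$ at $y=x$. By (2.4),

$$
d_N^2|P(x)|\le d_{m+2N}\int|P(y)|R_N(x\cdot y)^2\,d\mu^*(y).
$$

Integrate with respect to $d|\nu|(x)$. By (2.6) and (2.3), $\int R_N(x\cdot y)^2\,d|\nu|(x)\le Md_N$ for every $y$, and the lemma follows. $\square$

**Proposition 4.1.** *Let $\nu$ satisfy (2.6), and let $1\le p,r\le\infty$. For every integer $m\ge0$,*

$$
\|F_m*(g\nu)\|_p\le c(1+m/N)^{q/p'}\|g\|_{\nu;p}, \tag{4.3}
$$

$$
\|F_m*g\|_{\nu;p}\le c(1+m/N)^{q/p}\|g\|_p, \tag{4.4}
$$

$$
\|F_m*g\|_p\le c(m+1)^{(q/r-q/p)_+}\|g\|_r. \tag{4.5}
$$

**Proof.** For a measure $\lambda$, let $S(\lambda)=\sup_x\int F_m(x\cdot y)\,d|\lambda|(y)$. By Lemmas 4.1 and 4.3, $S(\mu^*)=1$ and $S(\nu)\le c(1+m/N)^q$. Since $F_m\ge0$, Hölder's inequality gives, for $p<\infty$,

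$$
|F_m*(g\lambda)(x)|^p\le S(\lambda)^{p-1}\int F_m(x\cdot y)|g(y)|^p\,d|\lambda|(y). \tag{4.6}
$$

Integrating against the total variation of a second measure $\rho$, we get

$$
\|F_m*(g\lambda)\|_{\rho;p}\le S(\lambda)^{1/p'}S(\rho)^{1/p}\|g\|_{\lambda;p},
$$

which is also evident for $p=\infty$. The choices $(\lambda,\rho)=(\nu,\mu^*)$ and $(\mu^*,\nu)$ give (4.3) and (4.4).

The choice $\lambda=\rho=\mu^*$ shows that $v=F_m*g$ satisfies $\|v\|_r\le\|g\|_r$. This proves (4.5) for $p\le r$. If $p>r$, then (4.6) with exponent $r$ and the bound $F_m\le d_m$ give $\|v\|_\infty\le d_m^{1/r}\|g\|_r$. Hence

$$
\|v\|_p\le\|v\|_\infty^{1-r/p}\|v\|_r^{r/p}\le d_m^{1/r-1/p}\|g\|_r.\qquad\square
$$

These three bounds pass to the summability operators.

**Proposition 4.2.** *Let $h\in\mathcal A_K^*$ with $K>q$, let $\nu$ satisfy (2.6), and let $1\le p,r\le\infty$, $s\ge0$ and $1\le L\le2N$. Then*

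$$
\|\partial_s\sigma_L(\nu;g)\|_p\le cN^s\|g\|_{\nu;p}, \tag{4.7}
$$

$$
\|Q\|_{\nu;p}\le c\|Q\|_p,\qquad Q\in\Pi_N, \tag{4.8}
$$

$$
\|\partial_s\sigma^*_L(g)\|_p\le cN^{s+(q/r-q/p)_+}\|g\|_r. \tag{4.9}
$$

**Proof.** Let $u(\ell)=h(\ell/L)$ and $a(\ell)=(\ell+1)^su(\ell)$. For $1\le j\le q+1$, the function $h^{(j-1)}$ has bounded variation. Writing $T=t_1+\dots+t_{j-1}$, we have

$$
\Delta^ju(m)=\int_{[0,1/L]^{j-1}}\Bigl\{h^{(j-1)}\Bigl(\frac{m+1}L+T\Bigr)-h^{(j-1)}\Bigl(\frac mL+T\Bigr)\Bigr\}\,dt_1\cdots dt_{j-1},
$$

with no integration when $j=1$. Hence $\sum_m|\Delta^ju(m)|\le cL^{1-j}$.

Clearly $a^\#(m)=0$ for $m>L$. Sum (4.1) over $m\le L$. Each $j\ge1$ contributes at most $cL^{s+j-1}L^{1-j}=cL^s$. The term $j=0$ is present only if $s>0$, and contributes at most $c\sum_{m\le L}(m+1)^{s-1}\le cL^s$. By Lemma 4.2(a), therefore,

$$
\partial_s\sigma_L(\nu;g)=\sum_{m\le L}a^\#(m)\,F_m*(g\nu),\qquad \sum_{m\le L}|a^\#(m)|\le cN^s,
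$$

and the same identity holds with $\mu^*$ in place of $\nu$. Since $m\le2N$ in these sums, (4.3) gives (4.7), and (4.5) gives (4.9). Finally, (4.4) gives (4.8), because $Q=\sigma_{2N}^*(Q)$. $\square$

**Proof of Theorem 3.1.** *Discretization.* Let $\alpha_m=\hat\phi^{\#}(m)$. The first hypothesis on $\phi$ and Lemma 4.2 give

$$
\phi=\sum_{m=0}^\infty\alpha_mF_m\quad\text{in }L^1(w_q),\qquad |\alpha_m|\le c(m+1)^{-\beta-1}.
$$

(If $p=\infty$, then $\beta>q$ and the series converges uniformly. In that case we identify $\phi$ with its continuous sum.)

Let $Q\in\Pi_N$ and $\tau=Q\nu-Q\mu^*$. By (2.1), $\phi*\tau=\sum_m\alpha_mF_m*\tau$ in $L^1$. For $m\le N$, we have $F_m*\tau=0$ by (2.5). For $m>N$, the estimates (4.3), (4.8) and (4.5) give $\|F_m*\tau\|_p\le c(m/N)^{q/p'}\|Q\|_p$. Since $\beta>q/p'$, the series converges in $X^p$, and

$$
\|\phi*(Q\nu)-\phi*Q\|_p\le c\sum_{m>N}m^{-\beta-1}(m/N)^{q/p'}\|Q\|_p\le cN^{-\beta}\|Q\|_p. \tag{4.10}
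$$

The sequence $b(\ell)=(\ell+1)^{-\beta}\hat\phi(\ell)^{-1}$ belongs to $\mathcal B_K^*$. The summability condition for $j=1$ shows that it has a limit $b_\infty$, and the condition for $j=q+1$ shows that $\sum_m|b^\#(m)|<\infty$. Applying Lemma 4.2(a) to $b-b_\infty$, we obtain for every polynomial $P$

$$
\mathcal D_\phi P=b_\infty\partial_\beta P+\sum_{m=0}^\infty b^\#(m)\,F_m*\partial_\beta P.
$$

Thus $\|\mathcal D_\phi P\|_p\le c\|\partial_\beta P\|_p$, by (4.5) with $r=p$. Taking $Q=\mathcal D_\phi P$ in (4.10) yields

$$
\|\phi*((\mathcal D_\phi P)\nu)-P\|_p\le cN^{-\beta}\|\partial_\beta P\|_p,\qquad P\in\Pi_N. \tag{4.11}
$$

*Stability.* Use (4.11) with $P=\sigma_N(\mu;f)$, and then (4.7) for the measure $\mu$, with $s=0$ and $s=\beta$. This gives

$$
\|G_Nf\|_p\le\|P\|_p+cN^{-\beta}\|\partial_\beta P\|_p\le c\|f\|_{\mu;p},
$$

which is (3.1).

*Approximation.* Let $\delta=(q/r-q/p)_+$ and $g=\partial_\gamma f$, and now take $P=\sigma_{N/2}^*(f)$. By (4.5) and the assumption $\gamma>\delta$, the series (4.2) converges in $X^p$. The operator $I-\sigma^*_{N/2}$ annihilates the terms with $m\le N/4$, and its norm on $X^p$ is at most $c$ by (4.9). Therefore

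$$
\|f-P\|_p\le c\sum_{m>N/4}(m+1)^{\delta-\gamma-1}\|g\|_r\le cN^{\delta-\gamma}\|g\|_r.
$$

By (2.7), $\sigma_N(\mu;P)=P$. Also, $\partial_\beta P=\partial_{\beta-\gamma}\sigma_{N/2}^*(g)$. Hence (4.11) and (4.9), with $s=\beta-\gamma\ge0$, give

$$
\|P-G_NP\|_p\le cN^{-\beta}\|\partial_\beta P\|_p\le cN^{\delta-\gamma}\|g\|_r.
$$

Finally, (3.1) and (3.2) give $\|G_N(P-f)\|_p\le c\|P-f\|_p$. Adding these three estimates proves (3.3). $\square$

**Proof of Theorem 3.2.** For $P\in\Pi_{N/2}$, (2.5) and the symmetry of the kernel of $\sigma_N^*$ give

$$
\int PW\,d\nu=\int P\,\sigma_N^*(w)\,d\mu^*=\int\sigma_N^*(P)\,w\,d\mu^*=\int Pw\,d\mu^*.
$$

By (4.8) and (4.9), $\|W\|_{\nu;r}\le c\|W\|_r\le c\|w\|_r$. This proves (3.4).

Let $\tau=W\nu-w\mu^*$ and $\varepsilon=(q/r-q/p')_+$, and note that $\varepsilon\le q/p$. By (3.4), $F_m*\tau=0$ for $m\le N/2$. By (4.8) and (4.9), $\|W\|_{\nu;p'}\le cN^\varepsilon\|w\|_r$. For $m>N/2$, the estimates (4.3) and (4.5) with exponent $p'$ therefore give

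$$
\|F_m*\tau\|_{p'}\le c\bigl\{(m/N)^{q/p}N^\varepsilon+m^\varepsilon\bigr\}\|w\|_r\le c(m/N)^{q/p}N^\varepsilon\|w\|_r.
$$

Since $\beta>q/p$, (4.5) shows that the series (4.2) with $\gamma=\beta$ converges uniformly. Its sum is the continuous representative of $f$. Integrating it term by term against $\tau$, and using Fubini's theorem and Hölder's inequality, we obtain

$$
\begin{aligned}
\left|\int f\,d\tau\right|
&=\Bigl|\sum_{m>N/2}\kappa_\beta(m)\int(\partial_\beta f)\,(F_m*\tau)\,d\mu^*\Bigr|\\
&\le cN^\varepsilon\|w\|_r\|\partial_\beta f\|_p\sum_{m>N/2}m^{-\beta-1}(m/N)^{q/p}\\
&\le cN^{\varepsilon-\beta}\|w\|_r\|\partial_\beta f\|_p.
\end{aligned}
$$

This is (3.5). $\square$
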